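# Gradient Penalties for Convex Stochastic Dynamic Programs: An Elementary Proof of Tightness

Claude

*Autonomous unpublished manuscript*

Brown and Smith (2014) showed that a convex stochastic dynamic program has a penalty, built from gradients of its value functions, for which the perfect information bound is tight and has zero variance. We give a short, self-contained proof of this theorem. It uses one separation argument, in the manner of Farkas' lemma, and one passage to the limit, and it needs no subdifferential calculus. The horizon and the action dimensions are finite, the probability space is arbitrary, and the value functions need not be differentiable. The conclusions hold almost surely, under measurability and integrability conditions that we state. We also use a condition on domains, which is automatic if the value functions are finite everywhere or equal to $-\infty$ exactly at infeasible histories. An example shows that this condition cannot be dropped.

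*Subject classifications*: dynamic programming; information relaxations; convex duality.

## 1. Introduction

When a stochastic dynamic program (DP) is too large to solve, one settles for a heuristic policy and would like to know how much it gives up. Information relaxations provide an estimate. The decision maker is shown the future and is charged a penalty that costs nothing, on average, to anyone who ignores this knowledge. The best penalized reward then bounds the optimal value from above.

For convex DPs it is useful to have a penalty that is affine in the actions, because each scenario then gives a convex optimization problem. Brown and Smith (2014; hereafter BS) obtain such penalties by linearizing value functions. Their main theorem (BS, Proposition 3.2) has three parts. Every choice of gradients gives a valid bound. Some choice of gradients of the optimal value functions gives the exact value, scenario by scenario. Finally, some choice of gradients for a convex relaxation does at least as well as that relaxation. The difficulty is in the second part: where the value functions have kinks, the gradients must be coordinated across periods and scenarios.

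In this paper, we treat the requirements on the gradients as linear inequalities in an unknown random vector. If finitely many of them could not be solved, even approximately, the multipliers certifying this would describe a feasible action history that violates the Bellman inequality. So approximate solutions exist, and Fatou's lemma turns them into an exact one.

After reviewing related work, we set out the model in §2 and prove the theorem in §3, using one lemma whose proof is in the appendix. Section 4 gives the example, and §5 concludes.

### 1.1. Literature Review

Information relaxation bounds were developed for American options by Rogers (2002) and Haugh and Kogan (2004), among others, and for general DPs by Rogers (2007) and Brown et al. (2010). Brown and Smith (2022) survey the area. The only proof of the theorem in its present form that we know is the one in BS. We keep two of its ideas: choosing the gradients forward in time, and telescoping the penalized rewards.

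BS rely on the interchange of differentials and expectations (Bertsekas 1973; see also Strassen 1965). Rockafellar and Wets (1982) prove the conditional version, for functions whose domain is measurable with respect to the conditioning σ-algebra. Our Lemma 3.1 is a relative of this result and borrows its hypothesis on the domain.

A second line of work constructs multipliers for nonanticipativity constraints (Rockafellar and Wets 1976; Pennanen and Perkkiö 2018, 2022). The usual method finds a multiplier in the dual of $L^\infty$ and then removes its singular part with the Yosida–Hewitt decomposition. Álvarez et al. (2026) use duality results from this tradition to propagate subgradients of value functions, assuming strict feasibility and bounded recourse.

The closest work in technique is Evstigneev and Flåm (2002), who avoid the Yosida–Hewitt decomposition by regularizing the problem and taking a limit with the biting lemma. We also approximate and take a limit. Our limit uses the convex-combination lemma of Delbaen and Schachermayer (1994, Lemma A1.1), a relative of the theorem of Komlós (1967). Combining that lemma with a separation argument is a familiar device in arbitrage theory.

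## 2. The Basic Framework

### 2.1. The Primal Problem

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$ and σ-algebras $\{\varnothing,\Omega\}=\mathcal F_0\subseteq\cdots\subseteq\mathcal F_T\subseteq\mathcal F_{T+1}=\mathcal F$. We write $\mathbb E_t[\xi]$ for $\mathbb E[\xi\,|\,\mathcal F_t]$, which is defined whenever $\mathbb E_t|\xi|<\infty$. Relations between random variables hold almost surely. When a relation is asserted at all points of a set, one null set serves for all of the points.¹

Actions $a_t$ are finite-dimensional vectors, and $\mathbf a_t=(a_0,\ldots,a_t)$ is a *history*. After each feasible history $\mathbf a_{t-1}$, a nonempty set of actions $A_t(\mathbf a_{t-1})$ is available. Let $D_t(\omega)$ be the set of feasible histories through period $t$, and let $A=D_T$. Each $D_t$ is then a coordinate projection of $A$.

The period rewards $r_t(\mathbf a_t,\omega)$ are real valued on $D_t$, and their sum is $r$. We usually omit the argument $\omega$. A policy $\alpha$ is *nonanticipative* if its history $\boldsymbol\alpha_t$ is $\mathcal F_t$-measurable for each $t$. Let $\mathcal A_{\mathbb F}$ denote the feasible nonanticipative policies with integrable total reward.

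The value functions are $V_{T+1}\equiv0$ and
$$
V_t(\mathbf a_{t-1})=\max_{a_t\in A_t(\mathbf a_{t-1})}\big\{r_t(\mathbf a_t)+\mathbb E_t[V_{t+1}(\mathbf a_t)]\big\}. \tag{1}
$$
The optimal value is $V_0$, and an optimal policy attains the maximum in each period. The DP is *convex* if $A$ is convex and each $r_t$ is concave in the actions. In that case each $D_t$ is convex and each $V_t$ is concave.

For a vector $\mathbf b=(b_0,\ldots,b_t)$, write $\mathbf b^-=(b_0,\ldots,b_{t-1})$. We use (1) only through the *Bellman inequality*
$$
r_t(\mathbf b)+\mathbb E_t[V_{t+1}(\mathbf b)]\le V_t(\mathbf b^-)\quad\text{for every $\mathcal F_t$-measurable }\mathbf b\in D_t, \tag{2}
$$
which is an equality at $\mathbf b=\boldsymbol\alpha_t$ when $\alpha$ is optimal.

### 2.2. Duality and Penalties

A penalty $\pi(\mathbf a,\omega)$ is *dual feasible with no slack* if $\mathbb E[\pi(\beta)]=0$ for all $\beta\in\mathcal A_{\mathbb F}$. For such a penalty,
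$$
\mathbb E[r(\beta)]=\mathbb E[r(\beta)-\pi(\beta)]\le\mathbb E\Big[\sup_{\mathbf a\in A}\{r(\mathbf a)-\pi(\mathbf a)\}\Big]. \tag{3}
$$
The supremum on the right is the *inner problem*.

As in BS, we call $g$ a *gradient* of a concave function $f$ at $x$ if $f(y)\le f(x)+g\cdot(y-x)$ for all $y$. Given concave approximate value functions $\hat V_t$ and a nonanticipative policy $\hat\alpha$, a *gradient selection* $\delta$ consists of random gradients $\delta_t$ of $\hat V_{t+1}$ at $\hat{\boldsymbol\alpha}_t$. Its *gradient penalty* is
$$
\hat\pi(\mathbf a)=\sum_{t=0}^T\Big\{(\delta_t-\mathbb E_t[\delta_t])\cdot(\mathbf a_t-\hat{\boldsymbol\alpha}_t)+\hat V_{t+1}(\hat{\boldsymbol\alpha}_t)-\mathbb E_t[\hat V_{t+1}(\hat{\boldsymbol\alpha}_t)]\Big\}, \tag{4}
$$
provided these conditional expectations exist.

### 2.3. Regularity Conditions

BS leave measurability, integrability, and the domains of the value functions largely implicit, so we state what we use. We call a random set *$\mathcal G$-measurable* if some sequence of $\mathcal G$-measurable random vectors forms a dense subset of it in each scenario. For nonempty closed sets this is equivalent to the usual definition, by Castaing's representation (Rockafellar and Wets 1998, Theorem 14.5). We do not require closedness.

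We regard $V_{t+1}$ as a concave function with values in $[-\infty,\infty)$, and $\operatorname{dom}V_{t+1}$ is the set where it is finite. A convex DP is *regular* if the following hold for each $t$.

**(R1)** The functions $r_t$ and $V_{t+1}$ are jointly measurable in history and scenario, with respect to $\mathcal F_t$ and $\mathcal F_{t+1}$ respectively. The set $D_t$ is $\mathcal F_t$-measurable.

**(R2)** $\mathbb E_t|V_{t+1}(\mathbf b)|<\infty$ for every $\mathcal F_t$-measurable $\mathbf b\in\operatorname{dom}V_{t+1}$.

**(R3)** The set $\operatorname{dom}V_{t+1}$ is $\mathcal F_t$-measurable and contains $D_t$, and its relative interior meets $D_t$.

The first two conditions say that the data are adapted and the expectations in (1) are finite. The third concerns only how $V_{t+1}$ is defined at infeasible histories, and it is automatic under both standard conventions:

- If $V_{t+1}$ is finite everywhere, its domain is the whole space. This is the setting in which BS state their rules for differentials.
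- If $V_{t+1}=-\infty$ at infeasible histories, its domain is $D_t$. This is the convention of their inventory example, with signs reversed.

The feasible sets may be unbounded or have empty interior, and optimal actions may lie on their boundaries.

## 3. Convex Dynamic Programs and Tight Penalties

### 3.1. Linearizing the Bellman Inequality

The following lemma says that a concave function under a conditional expectation can be raised to a linear one without breaking an inequality. We write $\mathbb E_{\mathcal G}$ for $\mathbb E[\,\cdot\,|\,\mathcal G]$ and $\operatorname{ri}$ for relative interior.

**Lemma 3.1 (Linearization).** *Let $\mathcal G\subseteq\mathcal H\subseteq\mathcal F$ be σ-algebras. Let $X\subseteq Y$ be $\mathcal G$-measurable random convex sets in $\mathbb R^m$, with $0\in X$ and $X\cap\operatorname{ri}Y\ne\varnothing$. Let $u$ on $X$ and $v$ on $Y$ be real-valued concave functions that vanish at $0$ and are jointly measurable with respect to $\mathcal G$ and $\mathcal H$ respectively. Suppose that $\mathbb E_{\mathcal G}|v(y)|<\infty$ for every $\mathcal G$-measurable $y\in Y$, and that*
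$$
u(x)+\mathbb E_{\mathcal G}[v(x)]\le0\quad\text{for every $\mathcal G$-measurable }x\in X. \tag{5}
$$
*Then there is an $\mathcal H$-measurable $\delta$, with $\mathbb E_{\mathcal G}|\delta|<\infty$, such that almost surely*
$$
v(y)\le\delta\cdot y\ \text{ for all }y\in Y,\qquad u(x)+\mathbb E_{\mathcal G}[\delta]\cdot x\le0\ \text{ for all }x\in X. \tag{6}
$$

*Proof.* See Appendix A.2. □

To see the idea, suppose that $\Omega$ is finite and impose (6) only at finitely many $\mathcal G$-measurable points $y_i$ and $x_i$. This is a finite linear system in $\delta$. If it has no solution, Farkas' lemma gives nonnegative random weights $\lambda_i$ and $\mu_i$, the latter $\mathcal G$-measurable, such that
$$
\sum_i\lambda_iy_i=\sum_i\mu_ix_i\quad\text{and}\quad\mathbb E\Big[\sum_i\lambda_iv(y_i)+\sum_i\mu_iu(x_i)\Big]>0.
$$
Scale the weights so that each family sums to at most one, and let $x$ be the common value in the first equation. Then $x$ is a $\mathcal G$-measurable point of $X$, and concavity gives $\mathbb E[u(x)+v(x)]>0$. This contradicts (5). The appendix runs the same argument in $L^1$ and lets the number of points grow.

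### 3.2. Gradient Penalties: The Main Result

**Proposition 3.1 (BS, Proposition 3.2).** *Let $\hat\pi$ be the penalty (4) for concave functions $\hat V_t$, a nonanticipative policy $\hat\alpha$, and a gradient selection $\delta$.*

(i) Feasibility. *Whatever the selection, $\hat\pi$ is dual feasible with no slack, provided the terms of (4) are integrable under the policies in $\mathcal A_{\mathbb F}$.*²

(ii) Optimality. *Suppose that the DP is convex and regular, that $\hat V_t=V_t$, and that $\hat\alpha$ is optimal. Then every selection satisfies*
$$
\sup_{\mathbf a\in A}\{r(\mathbf a)-\hat\pi(\mathbf a)\}\ge V_0\quad\text{almost surely}.
$$
*For some selection, with each $\delta_t$ being $\mathcal F_{t+1}$-measurable, equality holds almost surely and $\hat\alpha$ attains the supremum.*

(iii) Improving a relaxation. *Suppose that $\hat V_t$ and $\hat\alpha$ are the value functions and an optimal policy of a regular convex DP with feasible set $\hat A\supseteq A$ and total reward $\hat r\ge r$ on $A$. The original DP need not be convex. Then some selection satisfies*
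$$
\sup_{\mathbf a\in A}\{r(\mathbf a)-\hat\pi(\mathbf a)\}\le\hat V_0\quad\text{almost surely}.
$$

*Proof.* (i) If $\beta$ is nonanticipative, then $\boldsymbol\beta_t-\hat{\boldsymbol\alpha}_t$ is $\mathcal F_t$-measurable. So term $t$ of $\hat\pi(\beta)$ has conditional mean zero given $\mathcal F_t$.

(ii) Write $\alpha=\hat\alpha$. At $\mathbf a=\alpha$ the linear terms in (4) vanish, and equality in (2) gives
$$
r(\alpha)-\hat\pi(\alpha)=\sum_{t=0}^T\{V_t(\boldsymbol\alpha_{t-1})-V_{t+1}(\boldsymbol\alpha_t)\}=V_0.
$$
This proves the inequality for every selection. It remains to find a selection for which $\alpha$ solves the inner problem.

Suppose that an $\mathcal F_t$-measurable gradient $\delta_{t-1}$ of $V_t$ at $\boldsymbol\alpha_{t-1}$ has been chosen. For $t=0$, read terms involving $\delta_{-1}$ as zero. Define
$$
\begin{aligned}
u(x)&=r_t(\boldsymbol\alpha_t+x)-r_t(\boldsymbol\alpha_t)-\delta_{t-1}\cdot x^-&&\text{on }X=D_t-\boldsymbol\alpha_t,\\
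v(y)&=V_{t+1}(\boldsymbol\alpha_t+y)-V_{t+1}(\boldsymbol\alpha_t)&&\text{on }Y=\operatorname{dom}V_{t+1}-\boldsymbol\alpha_t.
\end{aligned}
$$
For $\mathcal F_t$-measurable $x\in X$, (2) and the gradient inequality give
$$
u(x)+\mathbb E_t[v(x)]\le V_t(\boldsymbol\alpha_{t-1}+x^-)-V_t(\boldsymbol\alpha_{t-1})-\delta_{t-1}\cdot x^-\le0.
$$
Regularity supplies the other hypotheses of Lemma 3.1, with $\mathcal G=\mathcal F_t$ and $\mathcal H=\mathcal F_{t+1}$. Let $\delta_t$ be the vector it provides. The first half of (6) says that $\delta_t$ is a gradient of $V_{t+1}$ at $\boldsymbol\alpha_t$, so the construction continues. The second half says that, for all $\mathbf a\in A$,
$$
r_t(\mathbf a_t)-r_t(\boldsymbol\alpha_t)\le\delta_{t-1}\cdot(\mathbf a_{t-1}-\boldsymbol\alpha_{t-1})-\mathbb E_t[\delta_t]\cdot(\mathbf a_t-\boldsymbol\alpha_t). \tag{7}
$$
Since $V_{T+1}\equiv0$, we have $\delta_T=0$. Summing (7) over $t$ therefore gives $r(\mathbf a)-r(\alpha)\le\hat\pi(\mathbf a)-\hat\pi(\alpha)$, as required.

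(iii) Apply (ii) to the relaxed DP. Then $r-\hat\pi\le\hat r-\hat\pi\le\hat V_0$ on $A$. □

### 3.3. Comparison with the Earlier Proof

Inequality (7) is the consistency condition of BS, written without differentials. They reach it through four rules, parts (iv) and (vi)–(viii) of their Lemma 3.1: a sum rule, a first-order optimality condition, the interchange with expectations, and a rule for partial maximization.

Most of the work lies inside those rules. The sum rule is applied to extended-valued functions, and the resulting decomposition must be chosen measurably. The interchange is needed in conditional form, possibly at the boundary of the domain. Pennanen and Perkkiö (2018, §3.2) give a short derivation of the conditional interchange, but from an existence theorem that uses normal integrands and the Yosida–Hewitt decomposition.

Here one lemma replaces the four rules, and it is proved in full. Beyond elementary convexity and measure theory, its proof uses only the separation of a point from a closed convex cone in $L^1$. Gradients are not assumed to exist, and they are measurable because they are limits of random vectors.

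## 4. Example: The Role of the Domain Condition

BS remark that their rules carry over to extended-valued functions when the relevant differentials are nonempty. The following example shows that nonemptiness alone cannot replace (R3).

### 4.1. The Model

Let $T=1$, with two equally likely scenarios that are revealed in period 1. The first action is $(p,q)\in[-1,1]\times\{0\}$ and earns nothing. The second action must satisfy $a_1^2\le q$. It earns $-|p-a_1|$ in scenario $\omega_1$ and $p/2$ in scenario $\omega_2$. This DP is convex. Its expected reward is $-|p|/2+p/4$, so the optimal choice is $p=0$ and $V_0=0$.

### 4.2. Results

Suppose that we use (1) to define $V_1$ at infeasible histories as well. Then $V_1=-\infty$ for $q<0$, and for $q\ge0$,
$$
V_1(p,q,\omega_1)=\min\{0,\sqrt q-|p|\},\qquad V_1(p,q,\omega_2)=p/2.
$$
Condition (R3) fails, because $D_0$ lies in the boundary of the domain.

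The sets of gradients at the origin are $\{0\}\times[0,\infty)$ and $\{1/2\}\times[0,\infty)$. For the first of these, note that $V_1(\cdot,\omega_1)$ is nonpositive and vanishes on the parabola $q=p^2$. Both sets are nonempty, yet every selection charges $p/4$ in scenario $\omega_2$. The inner problem there has value $1/4>V_0$.

If we instead set $V_1=-\infty$ outside $D_0$, then (R3) holds. The gradients $(-1/2,0)$ and $(1/2,0)$ are now available, and they give the value $0$ in both scenarios.

## 5. Conclusions

In a regular convex DP, the value functions can be replaced, one period at a time, by affine majorants that touch them along an optimal policy and still satisfy the Bellman inequality. Tightness of the gradient penalty follows by addition. The proof establishes existence and is not an algorithm in general. With finitely many scenarios and polyhedral data, however, each step amounts to solving the linear system of §3.1.

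## Appendix. Proofs for §3

### A.1. A Convergence Lemma

The next result is the lemma of Delbaen and Schachermayer (1994) mentioned in §1.1. We include a version of their proof.

**Lemma A.1.** *For any random vectors $\xi^1,\xi^2,\ldots$ in $[0,\infty)^n$, there are convex combinations $\eta^k\in\operatorname{conv}\{\xi^k,\xi^{k+1},\ldots\}$, with nonrandom weights, that converge almost surely in $[0,\infty]^n$.*

*Proof.* Let $\Phi(\eta)=\mathbb E\sum_ie^{-\eta_i}$, and let $c_k$ be its infimum over the $k$th convex hull. The $c_k$ increase to some $c\le n$. Choose $\eta^k$ in that hull with $\Phi(\eta^k)\le c_k+1/k$. For $l\ge k$,
$$
\mathbb E\sum_i\big(e^{-\eta_i^k/2}-e^{-\eta_i^l/2}\big)^2=\Phi(\eta^k)+\Phi(\eta^l)-2\Phi\Big(\frac{\eta^k+\eta^l}2\Big)\le c-c_k+\frac2k.
$$
So the vectors $(e^{-\eta_i^k/2})_{i\le n}$ converge in $L^2$, and a subsequence converges almost surely. □

### A.2. Proof of Lemma 3.1

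*Test points.* Take $\mathcal G$-measurable sequences $(x_i)$ dense in $X$ and $(y_i)$ dense in $Y$. Replace each $x_i$ by its countably many truncations
$$
x_i\,\mathbb 1\{|x_i|+|u(x_i)|+\mathbb E_{\mathcal G}|v(x_i)|\le n\},\qquad n=1,2,\ldots.
$$
Do the same for each $y_i$, omitting $u$, and then include the $x_i$ among the $y_i$. The sequences remain dense. Every test point is now bounded, and every $u(x_i)$ and $v(y_i)$ is integrable.

It suffices to prove (6) at these points. Indeed, a concave function that is nonpositive on a dense subset of a convex set is nonpositive on the relative interior, by continuity. It is then nonpositive at any other point of the set, by concavity along a segment into the relative interior.

*Step 1: Approximate solutions.* Fix $k$. Let $K$ be the convex cone of all $(f,g)\in L^1(\mathcal H)^k\times L^1(\mathcal G)^k$ such that, for some bounded $\mathcal H$-measurable $\delta$,
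$$
f_i\le\delta\cdot y_i\quad\text{and}\quad g_i\le-\mathbb E_{\mathcal G}[\delta]\cdot x_i\qquad(i\le k).
$$
We claim that $w=\big((v(y_i))_{i\le k},(u(x_i))_{i\le k}\big)$ lies in the closure of $K$.

If not, separation gives $\lambda_i\in L^\infty(\mathcal H)$ and $\mu_i\in L^\infty(\mathcal G)$ such that $\mathbb E\sum_i(\lambda_if_i+\mu_ig_i)$ is nonpositive on $K$ and positive at $w$. Since $K$ contains all nonpositive vectors, $\lambda_i,\mu_i\ge0$. After scaling by a constant, $\sum_i\lambda_i\le1$ and $\sum_i\mu_i\le1$. Taking equalities in the definition of $K$, and using that $\mu_ix_i$ is $\mathcal G$-measurable, we get
$$
\mathbb E\Big[\delta\cdot\Big(\sum_i\lambda_iy_i-\sum_i\mu_ix_i\Big)\Big]\le0\quad\text{for every bounded $\mathcal H$-measurable }\delta.
$$
Hence the two sums are equal. Their common value $x$ is a $\mathcal G$-measurable point of $X$. Because $u$ and $v$ are concave and vanish at $0$,
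$$
\sum_i\lambda_iv(y_i)+\sum_i\mu_iu(x_i)\le v(x)+u(x).
$$
The left side has positive mean, while by (5) the right side has nonpositive conditional mean. This contradiction proves the claim.

For each $k$, choose a point of $K$ whose coordinates differ from those of $w$ by a total absolute error $e_k$ with $\mathbb E[e_k]\le2^{-k}$. Let $\delta^k$ be the associated bounded vector, and put $\varepsilon_k=\sum_{l\ge k}e_l$. Then $\varepsilon_1$ is integrable, $\varepsilon_k\downarrow0$, and
$$
v(y_i)\le\delta^k\cdot y_i+\varepsilon_k,\qquad u(x_i)+\mathbb E_{\mathcal G}[\delta^k\cdot x_i]\le\varepsilon_k\qquad(i\le k). \tag{A1}
$$

*Step 2: The limit.* Let $L$ be the linear span of $Y$. The orthogonal projection onto $L$ is $\mathcal G$-measurable, by Gram–Schmidt applied to the $y_i$. Projecting $\delta^k$ does not affect (A1), so we may assume $\delta^k\in L$.

For each unit vector $d\in L$, there are $x\in X$ and $y\in Y$ with $d\cdot(x-y)>0$: take $x\in X\cap\operatorname{ri}Y$ and move slightly in the direction $-d$. By density and compactness of the unit sphere, the events
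$$
\Omega_N=\Big\{|d|\le N\max_{i,j\le N}d\cdot(x_j-y_i)\ \text{ for all }d\in L\Big\}
$$
increase to $\Omega$. They belong to $\mathcal G$, since it suffices to test projections of rational vectors.

Fix $N$ and let $W=\varepsilon_1+\sum_{i\le N}(|v(x_i)|+|v(y_i)|)$, which is integrable. For large $k$, (A1) shows that $\delta^k\cdot x_i\ge-W$ and $\delta^k\cdot y_i\ge-W$ for all $i\le N$. Therefore
$$
\mathbb E\big[|\delta^k|\mathbb 1_{\Omega_N}\big]\le N\sum_{j\le N}\mathbb E[\delta^k\cdot x_j+W]\le N\sum_{j\le N}\mathbb E[\varepsilon_1-u(x_j)+W], \tag{A2}
$$
and the last bound does not depend on $k$.

Apply Lemma A.1 to the positive and negative parts of the coordinates of $\delta^k$. By (A2) and Fatou's lemma, the limits are integrable on each $\Omega_N$, and hence finite. The same convex combinations of the $\delta^k$ therefore converge almost surely to an $\mathcal H$-measurable $\delta$ with $\mathbb E_{\mathcal G}|\delta|<\infty$. They still satisfy (A1), because $\varepsilon_k$ decreases, so we continue to call them $\delta^k$.

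Letting $k\to\infty$ in the first half of (A1) gives $v(y_i)\le\delta\cdot y_i$. For the second half, the sequence $\delta^k\cdot x_i$ has an integrable lower bound, so the conditional Fatou lemma gives
$$
\mathbb E_{\mathcal G}[\delta]\cdot x_i\le\liminf_k\mathbb E_{\mathcal G}[\delta^k\cdot x_i]\le-u(x_i).
$$
Thus (6) holds at all test points, outside one null set. □

## Endnotes

1. BS state their conclusions for every scenario. This is the same as ours when $\Omega$ is countable and each scenario has positive probability. In general, the penalty (4) is itself defined only up to null sets. If $r$ and the $V_{t+1}$ have gradients along $\alpha$ in every scenario, the exceptional set in Proposition 3.1(ii) can be removed by completing the σ-algebras and choosing versions. On that set, take any gradients $\delta_t$, and set $\mathbb E_t[\delta_t]=\delta_t$ for $t<T$ and $\mathbb E_T[\delta_T]=-g$, where $g$ is a gradient of $r$ at $\alpha$. Also set $\mathbb E_t[V_{t+1}(\boldsymbol\alpha_t)]=V_t(\boldsymbol\alpha_{t-1})-r_t(\boldsymbol\alpha_t)$ there.

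2. This proviso is implicit in BS, and it holds automatically for the selections constructed in (ii) and (iii). For $\beta\in\mathcal A_{\mathbb F}$, let $M_t$ be the sum of the first $t$ terms of $\hat\pi(\beta)$. Then $M_t=\mathbb E_t[M_{t+1}]$ and $M_{T+1}\ge r(\beta)-\hat V_0$. Working backward, each $M_t$ has an integrable lower bound. The tower property then gives $\mathbb E[M_t]=M_0=0$, so each $M_t$ is integrable.
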